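\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On the Limits of Tuning the Learning Rate\\ of Exponential Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

This note gives a converse to the regret bound
of~\cite{Chernov2010,CZ2010} for exponential weights with decreasing
learning rates; the background can be found in~\cite[Chapter~2]{CBL}.
Up to lower-order terms, no rule for choosing the learning rate from the
data has better worst-case guarantees than a schedule fixed in advance.
In particular, the anytime bound $\sqrt{n\ln N}$ is asymptotically optimal
among all such rules, and no rule makes the forecaster parameter-free.
We then find what is gained by mixing $k$ rates: the best anytime regret is
$(1+\Theta(k^{-2}))\sqrt{(n/2)\ln N}$ for large $N$, and competing with all
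quantiles at once costs a factor $\Theta((\ln N)^{1/(4k)})$. The method
also answers in the negative a question of Hutter and Poland~\cite{HP2004}
on following the perturbed leader. Our loss sequences are built from
variants of the two moves used in~\cite{GPS2017} against rates that do not
depend on the data.

At step $t$ the forecaster announces a distribution $p_t$ on the experts
$1,\ldots,N$, observes losses $\ell_{i,t}\in[0,1]$, and suffers
$\widehat\ell_t=\sum_i p_t(i)\ell_{i,t}$. The cumulative losses are
$\widehat L_n$ and $L_{i,n}$. (This is the game of~\cite{CBL} with a linear
loss on the simplex. The upper bounds pass to convex losses by Jensen's
inequality.) For $\eta>0$ let $P_t^\eta$ be the distribution proportional
to $e^{-\eta L_{i,t-1}}$. A \emph{$k$-rate forecaster} is one whose $p_t$
is always a convex combination of at most $k$ distributions $P^\eta_t$.
The rates and the coefficients may be arbitrary functions of $t$ and of the
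past losses; no monotonicity is assumed.

For $0\le K\le\ln N$ let $R_n(K)$ be $\widehat L_n$ minus the
$\lceil Ne^{-K}\rceil$-th smallest of the numbers $L_{i,n}$. This is the
regret to the top $e^{-K}$-quantile~\cite{CFH2009}, and $R_n=R_n(\ln N)$ is
the usual regret. For one rate with $\eta_1\ge\eta_2\ge\ldots$ we have
\begin{equation}\label{eq:upper}
R_n(K)\le\frac{K}{\eta_n}+\frac18\sum_{t=1}^n\eta_t\,.
\end{equation}
This is stated in~\cite{Chernov2010} for $K=\ln N$. The proof there shows
that the average over $i$ of
$\exp\bigl(\eta_n(\widehat L_n-L_{i,n}-\frac18\sum_{t\le n}\eta_t)\bigr)$
is at most $1$, which gives every $K$. If the experts have prior weights
$\pi_i>0$ of sum at most $1$, then $P_t^\eta$ is taken proportional to
$\pi_ie^{-\eta L_{i,t-1}}$, and the same proof bounds
$\widehat L_n-L_{i,n}$ by the right-hand side of~\eqref{eq:upper} with
$K=\ln(1/\pi_i)$. The prior is uniform unless we say otherwise.

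The first theorem reverses~\eqref{eq:upper} at all times and for all
quantiles on a single sequence. Note that
$\frac12\tanh(\eta/4)=\eta/8-O(\eta^3)$.

\begin{theorem}\label{thm:one}
Let $N\ge3$. For every one-rate forecaster there are a loss sequence and
positive reals $\eta_1\ge\eta_2\ge\ldots$ such that, for all $n\ge1$ and
all $K\in[1,\ln N]$,
\begin{equation}\label{eq:converse}
R_n(K)\ge\frac{K-3\ln(K+3)-1}{\eta_n}
+\frac12\sum_{t=1}^n\tanh\frac{\eta_t}{4}-\ln^2N\,.
\end{equation}
In particular, if $D=\ln N-3\ln(\ln N+3)-1$ is positive, then
$$
\limsup_{n\to\infty}\frac{R_n}{\sqrt n}\ge\sqrt D\,.
$$
\end{theorem}
\begin{proof}
Arrange the experts in $M=\lfloor N/2\rfloor$ pairs. An unpaired expert
always loses $1$, so conditioning $p_t$ on the paired experts can only
decrease the forecaster's loss. Put $\phi(u)=u-3\ln(1+u/3)$ and
$\phi_j=\phi(\ln(M/j))$ for $j=1,\ldots,M$. Since $\phi(0)=0$ and
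$0\le\phi'\le1$ on $[0,\infty)$, we have
$\ln N\ge\phi_1\ge\ldots\ge\phi_M=0$. Comparing a sum with an integral, we
get for every $\beta\in[0,1]$
\begin{equation}\label{eq:mean}
\frac{\sum_j\phi_je^{\beta\phi_j}}{\sum_je^{\beta\phi_j}}
\le\frac1M\sum_{j=1}^M\phi_je^{\phi_j}
\le\int_0^\infty\frac{\phi(u)\,du}{(1+u/3)^3}=\frac94\,.
\end{equation}

Let $h=1/\ln N$ and $x_1=0$. At step $1$ the two members of each pair lose
$0$ and $1/2$. At step $t\ge2$ let $\theta_t$ be the forecaster's rate.
If $\theta_tx_{t-1}\le1$, both members of pair $j$ lose $1-h\phi_j$, and
$x_t=x_{t-1}+h$. Otherwise the member of each pair with the smaller
cumulative loss loses $1$, the other loses $0$, and $x_t=x_{t-1}$.
After step $t$ the cumulative losses in pair $j$ are therefore
$c_t-x_t\phi_j\pm1/4$, where $c_t$ does not depend on $j$. Define
$$
r_{j,t}=\widehat L_t-c_t+x_t\phi_j\,,\qquad
\eta_t=\frac1{x_t+\ln N}\,.
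$$
The sequence $\eta_t$ does not increase, $\frac12\tanh(\eta_t/4)\le h/8$,
and $r_{j,1}\ge0$.

At step $t$ the weight of pair $j$ is proportional to
$e^{\theta_tx_{t-1}\phi_j}$. In the first case, \eqref{eq:mean} gives
$$
r_{j,t}-r_{j,t-1}\ge h\Bigl(\phi_j-\frac94\Bigr)
\ge h\Bigl(\phi_j-\frac{19}8\Bigr)+\frac12\tanh\frac{\eta_t}4\,.
$$
In the second case $\theta_t>\eta_t$, and the weights within each pair are
in the ratio $e^{\theta_t/2}$, so
$$
r_{j,t}-r_{j,t-1}\ge\frac{e^{\theta_t/2}}{1+e^{\theta_t/2}}-\frac12
\ge\frac12\tanh\frac{\eta_t}4\,.
$$
Summing over $t$ and substituting $x_n=1/\eta_n-\ln N$, we see that the
regret to either member of pair $j$ is at least
\begin{align*}
r_{j,n}-\frac14
&\ge x_n\Bigl(\phi_j-\frac{19}8\Bigr)
+\frac12\sum_{t=1}^n\tanh\frac{\eta_t}4-\frac h8-\frac14\\
&\ge\frac{\phi_j-19/8}{\eta_n}
+\frac12\sum_{t=1}^n\tanh\frac{\eta_t}4-\ln^2N\,.
\end{align*}
Take $j=\lceil Ne^{-K}/2\rceil$. Then $j\le Ne^{-K}$, so $j\le M$, and the
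first $j$ pairs contain at least $Ne^{-K}$ experts. Since $M\ge N/3$, we
have $\phi_j\ge\phi(K)-\ln3=K-3\ln(K+3)+2\ln3$. This
proves~\eqref{eq:converse}.

For the last claim, let $c>\limsup R_n/\sqrt n$ and
$S_n=\frac12\sum_{t\le n}\tanh(\eta_t/4)$. For large $n$ we have
$D/\eta_n+S_n\le c\sqrt n$. Hence $\eta_n\to0$ and $4DS_n/\eta_n\le c^2n$,
so
$$
\ln S_n-\ln S_{n-1}\ge\frac{S_n-S_{n-1}}{S_n}
=(1+o(1))\frac{\eta_n}{8S_n}\ge(1+o(1))\frac{D}{2c^2n}\,.
$$
Thus $S_n\ge n^{D/(2c^2)+o(1)}$, and $S_n\le c\sqrt n$ forces $c^2\ge D$.
\end{proof}

Against several rates we make both moves at the same step, at a separate
speed for each group of experts. In the next lemma the prior is arbitrary
and the set of experts may be countable. Fix $\delta\in(0,1/10]$, put
$\kappa=(1-3\delta)/8$, and fix $a_1,\ldots,a_m\in(0,1)$. Let
$G_0,\ldots,G_m$ be disjoint nonempty groups of experts, each consisting of
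two halves of equal prior weight, and let $K_j=\ln(\pi(G_0)/\pi(G_j))$.

Along any run of a forecaster we define numbers $X_{j,t}$ as follows. Put
$X_{j,1}=0$ and $X_{0,t}=g_{0,t}=0$. For $j\ge1$, a rate $\eta$ used at
step $t\ge2$ \emph{covers} $G_j$ if
\begin{equation}\label{eq:cover}
\eta\,(X_{j,t-1}-X_{l,t-1})\ge K_j-K_l+\ln a_j
\qquad\text{for all }l=0,\ldots,m\,.
\end{equation}
Let $g_{j,t}=\min\{\delta,\kappa\eta\}$, where $\eta$ is the smallest rate
covering $G_j$, and let $g_{j,t}=\delta$ if there is no such rate. Put
$X_{j,t}=X_{j,t-1}+g_{j,t}$.

Call step $t\ge2$ \emph{regular} if all $g_{j,t}$ are less than $\delta$.
At a regular step of a $k$-rate forecaster, each of $G_1,\ldots,G_m$ is
covered, and $g_{1,t},\ldots,g_{m,t}$ take at most $k$ values. At most
$\sum_jX_{j,n}/\delta$ of the steps $2,\ldots,n$ are irregular.

\begin{lemma}\label{lem:adv}
For every $k$-rate forecaster there is a loss sequence on which
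\begin{equation}\label{eq:adv}
\widehat L_t-L_{i,t}\ge X_{j,t}-\sum_{l=1}^ma_lX_{l,t}-\frac14
\qquad\text{for all $t\ge1$, all $j$ and all $i\in G_j$}\,.
\end{equation}
\end{lemma}
\begin{proof}
Put $A=(1-\delta)/2$ and $b=(1+\delta)/2$. Experts outside the groups
always lose $1$. At step $1$ the two halves of each group lose $b+A/2$ and
$b-A/2$. At step $t\ge2$ the half of $G_j$ with the smaller cumulative loss
loses $b-g_{j,t}+A$, and the other half loses $b-g_{j,t}-A$. These losses
lie in $[0,1]$, and after step $t$ the cumulative losses in $G_j$ are
$tb-X_{j,t}\pm A/2$.

We need the inequality
\begin{equation}\label{eq:tanh}
A\tanh(A\eta/2)\ge\min\{\delta,\kappa\eta\}\qquad(\eta>0)\,.
\end{equation}
The left-hand side is concave and increasing, so it suffices to check
$\eta=\delta/\kappa$. There, with $u=\delta/A$,
$$
\operatorname{artanh}u\le\frac u{1-u^2}
=\frac{2\delta(1-\delta)}{(1-3\delta)(1+\delta)}
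\le\frac{2\delta(1-\delta)}{1-3\delta}=\frac{A\eta}2\,.
$$

Let $\eta$ be a rate used at step $t\ge2$, and let $P=P_t^\eta$. This
distribution has two properties.
\begin{itemize}
\item[(i)] In each group, the half with the smaller cumulative loss has at
least $e^{\eta A}$ times the weight of the other half.
\item[(ii)] If $j\ge1$ and $\eta$ does not cover $G_j$, then
$P(G_j)\le a_j$.
\end{itemize}
The first holds with equality. The second holds because $P(G_j)$ is
proportional to $e^{\eta X_{j,t-1}-K_j}$, so that failure
of~\eqref{eq:cover} means $P(G_j)<a_jP(G_l)$ for some $l$.

By (i) and~\eqref{eq:tanh}, the mean loss under $P$ conditional on $G_j$ is
at least $b-g_{j,t}+\min\{\delta,\kappa\eta\}$. This is at least $b$ if
$j=0$ or if $\eta$ covers $G_j$. Applying (ii) to the other groups, we get
$$
\sum_iP(i)\ell_{i,t}\ge b-\sum_{j=1}^ma_jg_{j,t}\,.
$$
This holds for every rate used at step $t$, and hence for their mixture.
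At step $1$ the two halves of a group have equal weights, so
$\widehat\ell_1\ge b$. Therefore $\widehat L_t\ge tb-\sum_ja_jX_{j,t}$,
which gives~\eqref{eq:adv} since $A/2\le1/4$.
\end{proof}

For $N$ experts with the uniform prior we use the following \emph{standard
groups}. Put
$$
B=\ln\bigl\lceil e^{1/\delta^2}\bigr\rceil\,,\qquad
K_j=\frac{Bj(j+1)}2\,,\qquad a_j=e^{-\delta Bj}\,,
$$
and let $m$ be the largest integer with $K_m\le\ln(N/4)$; we assume that
$N$ is large enough for $m\ge1$. Let $|G_0|$ be the largest multiple of
$2e^{K_m}$ not exceeding $N/2$, and let $|G_j|=e^{-K_j}|G_0|$. These sizes
are even integers, their sum is at most $N$, and $|G_0|\ge N/4$. Since
$\delta B\ge1/\delta\ge10$,
\begin{equation}\label{eq:small}
\sum_{l\ge1}l(l+1)a_l\le\frac{2e^{-1/\delta}}{(1-e^{-1/\delta})^3}
\le\delta\,.
\end{equation}
So on the sequence of Lemma~\ref{lem:adv} we have
\begin{equation}\label{eq:best}
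R_t\ge(1-\delta)\max_jX_{j,t}-\frac14\,.
\end{equation}
Put $\xi=\frac12\sqrt{(1-3\delta)(1-\delta)B}$, and note that $\xi\ge1$.
If $\eta$ covers $G_j$ at step $t+1$, then~\eqref{eq:cover} with $l=j-1$
reads
\begin{equation}\label{eq:gap}
\kappa\eta\,(X_{j,t}-X_{j-1,t})\ge\xi^2j/2\,.
\end{equation}

\begin{lemma}\label{lem:growth}
For the standard groups, $X_{j,t}\ge\xi j\sqrt t-(\ln N)/\delta$ for all
$j$ and $t$.
\end{lemma}
\begin{proof}
For $j\ge1$ let $\gamma_j(d)=\min\{\delta,\xi^2j/(2d)\}$ if $d>0$, and
$\gamma_j(d)=\delta$ if $d\le0$. By~\eqref{eq:gap},
$$
X_{j,t+1}\ge X_{j,t}+\gamma_j(X_{j,t}-X_{j-1,t})\,.
$$
The function $\gamma_j$ is nonincreasing and has Lipschitz constant
$2\delta^2/(\xi^2j)\le1$. Hence the right-hand side is nondecreasing in
both $X_{j,t}$ and $X_{j-1,t}$. Let $s=\xi m/(2\delta)\ge1$ and
$Z_{j,t}=\xi j\sqrt{t-1+s^2}-\xi ms$. Then $Z_{0,t}\le0$, $Z_{j,1}\le0$,
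and for $j\ge1$
$$
Z_{j,t+1}-Z_{j,t}\le\frac{\xi j}{2\sqrt{t-1+s^2}}
=\gamma_j(Z_{j,t}-Z_{j-1,t})\,.
$$
By induction over $t$ we get $X_{j,t}\ge Z_{j,t}$. Finally,
$\xi ms\le Bm^2/(8\delta)\le(\ln N)/\delta$.
\end{proof}

The next theorem says that, for a known horizon, $k$ data-dependent rates
are worth no more than $k$ constant ones. Its hypothesis on $R_n$ excludes
only forecasters whose regret can exceed $\sqrt n\,\ln N$.

\begin{theorem}\label{thm:grid}
For every $\varepsilon\in(0,1)$ there is $K_*\ge1$ with the following
property. Let $k\ge1$, $\ln N\ge K_*$ and $n\ge\ln^4N$, and let a $k$-rate
forecaster guarantee $R_n\le n/\ln N$ on all loss sequences. Then there are
a loss sequence and positive reals $\eta_1,\ldots,\eta_k$ such that
$$
R_n(K)\ge(1-\varepsilon)f(K)\quad\text{for all }K\in[K_*,\ln N]\,,
$$
where
$$
f(K)=\min_{r\le k}\Bigl(\frac K{\eta_r}+\frac{\eta_rn}8\Bigr)\,.
$$
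Conversely, for any positive $\eta_1,\ldots,\eta_k$, some forecaster mixing
these constant rates guarantees $R_n(K)\le f(K)+\sqrt{(n/2)\ln k}$ for
all~$K$.
\end{theorem}
\begin{proof}
For the converse, treat the $k$ constant-rate forecasters as experts,
combine them by exponential weights with rate $\sqrt{(8\ln k)/n}$, and
apply~\eqref{eq:upper} at both levels.

For the lower bound, apply Lemma~\ref{lem:adv} to the standard groups with
$\delta=\varepsilon/11$. Throughout, $K_*$ is taken sufficiently large in
terms of $\delta$. By~\eqref{eq:best}, $X_{j,n}\le2n/\ln N$. Since
$m\le\delta\sqrt{2\ln N}$, at most $3n/\sqrt{\ln N}$ of the steps
$2,\ldots,n$ are irregular. Hence there is a regular step $t+1$ with
$(1-\delta)n\le t<n$. Replace all losses after step $t$ by zeros, so that
the regrets at time $n$ equal those at time $t$. Write $X_j=X_{j,t}$ and
$V=\sqrt{Bn}$. We have $\xi\sqrt t\ge(1-3\delta)V/2$ and
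$(\ln N)/\delta\le\delta V/2$, so Lemma~\ref{lem:growth} gives
\begin{equation}\label{eq:profile}
X_l\ge(1-4\delta)\,lV/2\,,\qquad l=0,\ldots,m\,.
\end{equation}

For each rate $\eta$ used at step $t+1$ put
$\eta'=\min\{\eta,2m\sqrt{B/n}\}$. Let $\eta_1,\ldots,\eta_k$ be these
numbers, with repetitions if necessary. Fix $j\ge1$ and a rate $\eta$
covering $G_j$. Let $z=\frac12\eta'\sqrt{n/B}\le m$ and
$l=\lfloor z\rfloor$. Then
$$
X_j\ge X_l+\frac{K_j-\delta Bj-K_l}{\eta'}\,.
$$
Indeed, this is~\eqref{eq:cover} if $\eta'=\eta$. If $\eta'<\eta$, then
$l=m$ and the numerator is negative, so it follows from~\eqref{eq:cover}.
Now $\delta Bj\le\delta K_j$, $K_l/\eta'\le(z+1)V/4$ and $zV/4=\eta'n/8$.
Using~\eqref{eq:profile} and $l\ge z-1$, we obtain
\begin{equation}\label{eq:tangent}
\begin{split}
X_j&\ge(1-\delta)\frac{K_j}{\eta'}
+(1-4\delta)\frac{(z-1)V}2-\frac{(z+1)V}4\\
&\ge(1-8\delta)f(K_j)-\frac{3V}4\,.
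\end{split}
\end{equation}

Next we bound the sum in~\eqref{eq:adv}. Put $K'=K_j-\delta Bj\ge B/2$.
Inequality~\eqref{eq:cover} with $l=0$ gives $1/\eta\le X_j/K'$. For any
$l\ge1$ it then gives
$$
X_l\le X_j+\frac{K_l-K'}{\eta}\le X_j\max\Bigl\{1,\frac{K_l}{K'}\Bigr\}
\le l(l+1)X_j\,.
$$
By~\eqref{eq:small}, $\sum_la_lX_l\le\delta X_j$. So~\eqref{eq:adv}
and~\eqref{eq:tangent} show that the regret to every expert in $G_j$ is at
least $(1-9\delta)f(K_j)-V$.

Given $K\in[K_*,\ln N]$, take the largest $j$ with $K_j\le K-\ln4$. Then
$j\le m$ and $|G_j|\ge Ne^{-K}$. Since $K_{j+1}/K_j\to1$ as $j\to\infty$,
for large $K_*$ we have $K_j\ge(1-\delta)K$, and so
$f(K_j)\ge(1-\delta)f(K)$. For large $K_*$ we also have
$V\le\delta\sqrt{nK/2}\le\delta f(K)$. Hence
$R_n(K)\ge(1-11\delta)f(K)$.
\end{proof}

\begin{corollary}\label{cor:quantile}
Let $C(N,k,n)$ be the infimum of the numbers $C$ for which some $k$-rate
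forecaster guarantees $R_n(K)\le C\sqrt{nK}$ for all $K\in[1,\ln N]$. There
are absolute constants $c,c',N_0>0$ such that, for all $N\ge N_0$, $k\ge1$
and $n\ge\ln^4N$,
$$
c\,(\ln N)^{1/(4k)}\le C(N,k,n)\le c'\,(\ln N)^{1/(4k)}\,.
$$
In particular, $\Theta(\ln\ln N)$ rates are necessary and sufficient for a
bound $R_n(K)=O(\sqrt{nK})$ with a constant independent of $N$.
\end{corollary}
\begin{proof}
We use the identity
\begin{equation}\label{eq:cosh}
\frac K\eta+\frac{\eta n}8
=\sqrt{\frac{nK}2}\,\cosh\Bigl(\frac12\ln\frac{8K}{\eta^2n}\Bigr)\,.
\end{equation}
For the lower bound we may assume $C\le\sqrt{\ln N}$. Then
$R_n\le n/\ln N$, and Theorem~\ref{thm:grid} applies with
$\varepsilon=1/2$. The interval $[\ln K_*,\ln\ln N]$ has length
$W=\ln((\ln N)/K_*)$, so it contains a point $\ln K$ at distance at least
$W/(2k)$ from all the points $\ln(\eta_r^2n/8)$. By~\eqref{eq:cosh},
$C\ge e^{W/(4k)}/(4\sqrt2)$, and we can take $c=K_*^{-1/4}/(4\sqrt2)$.

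For the upper bound let $k'=\min\{k,\lfloor\log_2\ln N\rfloor\}$ and
$\rho=(\ln N)^{1/k'}$, so that $2\le\rho\le4(\ln N)^{1/k}$. Take the
constant rates $\eta_r=\sqrt{8\rho^{r-1/2}/n}$, $r=1,\ldots,k'$. Combine
them by exponential weights with prior $2^{-r}$ and rate $1/\sqrt n$. The
regret to the $r$-th component is at most $(r\ln2+1/8)\sqrt n\le r\sqrt n$.
If $\rho^{r-1}\le K\le\rho^r$, then $r\le1+\log_2K\le2\sqrt K$,
and~\eqref{eq:upper} and~\eqref{eq:cosh} give
$R_n(K)\le(\rho^{1/4}+2)\sqrt{nK}$.
\end{proof}

We return to the regret to the best expert with an unknown horizon. By
Theorem~\ref{thm:one}, a single rate loses asymptotically a factor $\sqrt2$
against the fixed-horizon bound $\sqrt{(n/2)\ln N}$. With $k$ rates the
factor is $1+\Theta(k^{-2})$.

\begin{theorem}\label{thm:anytime}
Let $k\ge1$. If $N$ is sufficiently large in terms of $k$, then for every
$k$-rate forecaster there is a loss sequence on which
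\begin{equation}\label{eq:anylower}
\limsup_{n\to\infty}\frac{R_n}{\sqrt{(n/2)\ln N}}\ge1+\frac1{7k^2}\,.
\end{equation}
For every $N\ge2$ there is a $k$-rate forecaster that guarantees, for
all~$n$,
\begin{equation}\label{eq:anyupper}
R_n\le\Bigl(1+\frac5{2k^2}\Bigr)\sqrt{\frac{n\ln N}2}+\sqrt{6n\ln k}\,.
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:adv} to the standard groups, with $N$ so large that
$m\ge k$. We may assume that $R_t=O(\sqrt t)$ on the resulting sequence;
here the implied constants may depend on anything except time.
By~\eqref{eq:best}, $S_t=\sum_jX_{j,t}$ is $O(\sqrt t)$. So there are
$O(\sqrt t)$ irregular steps up to time $t$, and the sum of $1/t$ over the
irregular steps converges. Consider
\begin{align*}
E_t&=(m+1)X_{m,t}-S_t+2t(S_{t+1}-S_t)\\
&=\sum_{j=1}^m\bigl(j(X_{j,t}-X_{j-1,t})+2t\,g_{j,t+1}\bigr)\,.
\end{align*}

Suppose that step $t+1$ is regular. Split $\{1,\ldots,m\}$ into at most $k$
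classes $J$, on each of which $g_{j,t+1}$ has a constant value $g_J>0$.
By~\eqref{eq:gap},
$$
E_t\ge\sum_J\Bigl(\frac{\xi^2}{2g_J}\sum_{j\in J}j^2+2t\,g_J|J|\Bigr)
\ge2\xi\sqrt t\,\sum_J\Bigl(|J|\sum_{j\in J}j^2\Bigr)^{1/2}.
$$
The variance of $w$ distinct integers is at least $(w^2-1)/12$, so
$$
|J|\sum_{j\in J}j^2\ge\Bigl(\sum_{j\in J}j\Bigr)^2
+\frac{(|J|^2-|J|)^2}{12}\,.
$$
The triangle inequality in the plane and $\sum_J|J|^2\ge m^2/k$ now give
$$
E_t\ge2\xi Q\sqrt t\,,\qquad
Q=\Bigl(\frac{m^2(m+1)^2}4+\frac{(m^2/k-m)^2}{12}\Bigr)^{1/2}.
$$
For the remaining $t$ we use $E_t\ge-S_t$. Hence
\begin{equation}\label{eq:average}
\sum_{t=1}^nt^{-3/2}E_t\ge2\xi Q\ln n-O(1)\,.
\end{equation}

Since $2(t^{-1/2}-(t+1)^{-1/2})\le t^{-3/2}$ and $S_{t+1}-S_t\le m\delta$,
$$
\frac{2t(S_{t+1}-S_t)-S_t}{t^{3/2}}
\le\frac{2S_{t+1}}{\sqrt{t+1}}-\frac{2S_t}{\sqrt t}
+\frac{m\delta}{t^{3/2}}\,,
$$
and the right-hand side has bounded partial sums. Thus~\eqref{eq:average}
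remains true with $(m+1)X_{m,t}$ in place of $E_t$. Together
with~\eqref{eq:best}, this yields
$$
\limsup_{t\to\infty}\frac{R_t}{\sqrt t}
\ge(1-\delta)\frac{2\xi Q}{m+1}\,.
$$
As $N\to\infty$ we have $m\sim\sqrt{(2\ln N)/B}$, so the right-hand side
divided by $\sqrt{(\ln N)/2}$ tends to
$(1-\delta)^{3/2}(1-3\delta)^{1/2}(1+1/(3k^2))^{1/2}$. For small $\delta$
this exceeds $1+1/(7k^2)$, which proves~\eqref{eq:anylower}.

For the upper bound, let epoch $q=0,1,\ldots$ consist of the steps
$4^q\le t<4^{q+1}$. In epoch $q$ use the rates $H_q(r/k)^2$,
$r=1,\ldots,k$, where $H_q=2^{-q}\sqrt{8\ln N}$. Mix the corresponding
distributions $P_t^\eta$ by exponential weights, started afresh in each
epoch and tuned to its length $3\cdot4^q$. (The cumulative losses
$L_{i,t}$ are never reset.) Put
$$
\mu=\sqrt{\frac{3\ln k}2}\,,\qquad
\nu=\frac1{2k^2}\sqrt{\frac{\ln N}2}\,,\qquad
\psi_t(\eta)=\ln\frac1N\sum_{i=1}^Ne^{\eta(\widehat L_t-L_{i,t})}\,.
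$$
By~\eqref{eq:upper}, on every initial segment of epoch $q$ the regret of
the mixture to each of its components is at most $2^q\mu$.

We show by induction over $q$ that, for $t$ in epoch $q$ and
$0\le\eta\le H_q$,
\begin{equation}\label{eq:invariant}
\psi_t(\eta)\le\frac{\eta^2t}8
+\eta\bigl(2^{q+1}\mu+2^{q+2}\nu+2^{-q}t\nu\bigr)\,.
\end{equation}
At $t=4^q-1$ we have $\psi_t(\eta)\le\eta^2t/8+2^q\eta(\mu+4\nu)$ on
$[0,H_q]$. For $q=0$ this holds because $\psi_0=0$, and for $q\ge1$ it
follows from the inductive hypothesis. Hoeffding's
lemma~\cite[Lemma~A.1]{CBL} gives
$$
\psi_t(\eta)-\psi_{t-1}(\eta)
\le\eta\Bigl(\widehat\ell_t-\sum_iP_t^\eta(i)\ell_{i,t}\Bigr)
+\frac{\eta^2}8\,.
$$
Summing, we get~\eqref{eq:invariant} without the term $2^{-q}t\nu$ whenever
$\eta$ is $0$ or one of the $k$ rates. Let $u<v$ be neighbours among these
$k+1$ points, and let $u\le\eta\le v$. The chord of the function $\eta^2$
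over $[u,v]$ satisfies
$$
(u+v)\eta-uv\le\eta^2+\eta(\sqrt v-\sqrt u)^2=\eta^2+\eta H_q/k^2\,.
$$
Since $\psi_t$ is convex and $H_q/(8k^2)=2^{-q}\nu$, this
proves~\eqref{eq:invariant}.

For $n$ in epoch $q$ take $\eta=\sqrt{(8\ln N)/n}\le H_q$ and use
$\eta R_n-\ln N\le\psi_n(\eta)$. With $w=2^{-q}\sqrt n\in[1,2]$ we get
$$
R_n\le\sqrt{(n/2)\ln N}+2\mu\sqrt n+(4/w+w)\,\nu\sqrt n\,.
$$
As $4/w+w\le5$, this is at most the right-hand side
of~\eqref{eq:anyupper}.
\end{proof}

For countably many experts, the weighted form of~\eqref{eq:upper} with
$\eta_t=1/\sqrt t$ bounds the regret to expert $i$ by
$(\ln(1/\pi_i)+1/4)\sqrt n$. The last theorem shows that in general no
bounded number of rates improves this linear dependence on $\ln(1/\pi_i)$.
It also applies to the \emph{perturbed leader} of~\cite{HP2004}. There
$P_t^\eta$ is the law of the index maximizing
$\ln\pi_i-\eta L_{i,t-1}+Y_i$, where the $Y_i$ are independent exponential
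variables with mean $1$, and $\widehat L_n$ is the expected loss.

\begin{theorem}\label{thm:countable}
Let the experts $1,2,\ldots$ have positive prior weights with
$\sum_i\pi_i\le1$ and $\pi_{2j-1}=\pi_{2j}$ for all $j$. Suppose that a
$k$-rate forecaster, based either on exponential weights or on the
perturbed leader, guarantees $\widehat L_n-L_{i,n}\le c_i\sqrt n$ for all
$i$, all $n$ and all loss sequences. Then
$$
\liminf_{i\to\infty}\frac{c_i}{\ln(1/\pi_i)}>0\,.
$$
\end{theorem}
\begin{proof}
All groups will be pairs $\{2j-1,2j\}$. We first check that
Lemma~\ref{lem:adv} then holds for the perturbed leader. Let
$v_i=\ln\pi_i-\eta L_{i,t-1}$ and $v^*=\max_iv_i$. Since
$\sum_ie^{v_i}<\infty$, the maximum of $v_i+Y_i$ is almost surely attained
at a unique index. Integrating over the value $z$ of $v_i+Y_i$, we get
$$
P_t^\eta(i)=e^{v_i}\int_{v^*}^\infty
\frac{\prod_l(1-e^{v_l-z})}{e^z-e^{v_i}}\,dz\,.
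$$
Hence $P_t^\eta(i)\le e^{v_i-v_{i'}}P_t^\eta(i')$ whenever
$v_i\le v_{i'}$. Applied within a pair, this gives property~(i) and the
equality of the weights at step~$1$. If~\eqref{eq:cover} fails for some
$l$, apply it to the better members of $G_j$ and $G_l$ and to their worse
members. This gives $P_t^\eta(G_j)\le a_jP_t^\eta(G_l)$, and so
property~(ii). The proof of the lemma used nothing else about $P_t^\eta$.

Suppose that the conclusion fails. As $\pi_i\to0$, it still fails after we
replace $c_i$ by $\max\{c_i,1\}$. Take $\delta=1/10$ and $m=k+1$, and write
$C_j=\min_{i\in G_j}c_i$. We can choose distinct pairs $G_0,\ldots,G_m$ one
after another so that
\begin{equation}\label{eq:sparse}
\kappa K_l>32m^2C_jC_l\qquad\text{for }0\le j<l\le m\,.
\end{equation}
Put $a_l=1/(2mC_l)$; then $\ln(1/a_l)\le2mC_l\le K_l/2$.

Consider the sequence of Lemma~\ref{lem:adv}, and let
$U=\sum_la_lX_{l,n}$. By~\eqref{eq:adv}, $X_{j,n}\le2C_j\sqrt n+U$.
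Multiplying by $a_j$ and summing over $j\ge1$ gives $U\le\sqrt n+U/2$.
Therefore $X_{j,n}\le4C_j\sqrt n$, and for large $n$ at least $n/2$ of the
first $n$ steps are regular. At each of them $g_{j,t}=g_{l,t}$ for some
$1\le j<l\le m$, because $m>k$. Some choice of $j$ and $l$ occurs at least
$n/m^2$ times. At these steps the rate defining $g_{l,t}$ satisfies
$\eta X_{l,t-1}\ge K_l/2$, by~\eqref{eq:cover} for $G_l$ against $G_0$.
Hence
$$
4C_j\sqrt n\ge X_{j,n}\ge\frac n{m^2}\cdot\frac{\kappa K_l}{8C_l\sqrt n}\,,
$$
which contradicts~\eqref{eq:sparse}.
\end{proof}

The closest earlier lower bounds are those of Gravin, Peres and
Sivan~\cite{GPS2017}, whose ``looping'' and ``straight-line'' moves we have
adapted. For even $N$ and a known horizon $n\to\infty$ they obtain
$\sqrt{(n/2)\ln N}$ for decreasing rates, and two thirds of this when the
rate, or its distribution, is an arbitrary function of $t$.
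Theorem~\ref{thm:one} lets the rate depend on all past losses, so it
applies to self-tuning rules such as those
of~\cite{ACG2002,CMS2007,REGK2014}. (An infinite rate at step $t$ can be
replaced by a finite one that changes the loss by at most $2^{-t}$.) For an
unknown horizon it reaches the constant of~\cite{Chernov2010}. The new
ingredient is that the adversary chooses its move from the current rates:
it advances the experts that the forecaster neglects, and alternates the
losses of the others.

Harvey, Liaw and Portella~\cite{HLP2024} discuss the question of whether
any forecaster improves on the anytime constant of~\cite{Chernov2010}.
With $k=\lceil\ln N\rceil$, bound~\eqref{eq:anyupper} becomes
$(1+o(1))\sqrt{(n/2)\ln N}$. We claim no novelty for this limit: we recall
that it is obtained, by aggregating several rates, in a recent
preprint~\cite{Cai2026} that we have not been able to consult. The point of
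Theorem~\ref{thm:anytime} is the dependence on $k$, and in particular that
no bounded number of rates reaches the limit. The exact constants for
$k\ge2$ are not determined here.

Chaudhuri, Freund and Hsu~\cite{CFH2009} observed that the usual tuning of
exponential weights serves only one quantile, and described the
aggregation of several copies that we use in the upper bounds. The
forecasters of~\cite{CV2010,KE2015} obtain quantile bounds by aggregating
over unboundedly many rates. Negrea et al.~\cite[\S~3.1]{NBCOR2021}
conjectured that the failure of exponential weights to achieve regret of
order $\sqrt{n(1+\mathrm{KL})}$, against every mixture of experts at
relative entropy $\mathrm{KL}$ from the prior, is a limitation of the
forecaster itself. Such a bound would imply $R_n(K)=O(\sqrt{nK})$ for
$K\ge1$, so Corollary~\ref{cor:quantile} confirms the conjecture for every
tuning rule.

Hutter and Poland~\cite[\S~6]{HP2004} obtained regret of order
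$\sqrt{n\ln(1/\pi_i)}$ from a hierarchy of perturbed leaders with
infinitely many rates, and considered it likely that the plain perturbed
leader has such a bound too. By Theorem~\ref{thm:countable}, for general
priors it has none, however its rate is chosen. Their other suggestion, a
separate rate for each expert, lies outside the class considered here.

\begin{thebibliography}{99}

\bibitem{ACG2002}
P.~Auer, N.~Cesa-Bianchi, C.~Gentile.
Adaptive and self-confident on-line learning algorithms.
\emph{J.~Comput. Syst. Sci.} 64, 2002.

\bibitem{Cai2026}
Y.~Cai et al.
Prediction with expert advice: anytime regret with many experts matches the
fixed-time constant. Preprint, 2026 (cited from memory).

\bibitem{CBL}
N.~Cesa-Bianchi, G.~Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{CMS2007}
N.~Cesa-Bianchi, Y.~Mansour, G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
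\emph{Machine Learning} 66, 2007.

\bibitem{CFH2009}
K.~Chaudhuri, Y.~Freund, D.~Hsu.
A parameter-free hedging algorithm. \emph{NIPS}, 2009. arXiv:0903.2851.

\bibitem{Chernov2010}
A.~Chernov.
On Theorem~2.3 in ``Prediction, Learning, and Games'' by Cesa-Bianchi and
Lugosi. arXiv preprint, November 2010.

\bibitem{CV2010}
A.~Chernov, V.~Vovk.
Prediction with advice of unknown number of experts. \emph{UAI}, 2010.

\bibitem{CZ2010}
A.~Chernov, F.~Zhdanov.
Prediction with expert advice under discounted loss. \emph{ALT}, 2010.

\bibitem{GPS2017}
N.~Gravin, Y.~Peres, B.~Sivan.
Tight lower bounds for multiplicative weights algorithmic families.
\emph{ICALP}, 2017. arXiv:1607.02834.

\bibitem{HLP2024}
N.~J.~A.~Harvey, C.~Liaw, V.~S.~Portella.
Continuous prediction with experts' advice.
\emph{J.~Mach. Learn. Res.} 25, 2024. arXiv:2206.00236.

\bibitem{HP2004}
M.~Hutter, J.~Poland.
Prediction with expert advice by following the perturbed leader for general
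weights. \emph{ALT}, 2004. arXiv:cs/0405043.

\bibitem{KE2015}
W.~M.~Koolen, T.~van Erven.
Second-order quantile methods for experts and combinatorial games.
\emph{COLT}, 2015. arXiv:1502.08009.

\bibitem{NBCOR2021}
J.~Negrea, B.~Bilodeau, N.~Campolongo, F.~Orabona, D.~M.~Roy.
Minimax optimal quantile and semi-adversarial regret via root-logarithmic
regularizers. \emph{NeurIPS}, 2021. arXiv:2110.14804.

\bibitem{REGK2014}
S.~de Rooij, T.~van Erven, P.~D.~Gr\"unwald, W.~M.~Koolen.
Follow the leader if you can, hedge if you must.
\emph{J.~Mach. Learn. Res.} 15, 2014. arXiv:1301.0534.

\end{thebibliography}

\end{document}
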